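# SK Capacity of the Source Model on a Directed Network: Who Must Hear Whom?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study secret key (SK) generation in the multiterminal source model of Csiszár and Narayan when public communication can travel only along the arcs of a given directed graph. The source is i.i.d. over finite alphabets, the arcs have no rate limits, and every terminal must obtain the key. The eavesdropper sees all transmissions but has no other information. We give a single-letter formula for the SK capacity of every such source on every graph. To achieve it, each terminal releases its observation blocks in sorted order, together with a short check, and thereafter only forwards messages. For a given target rate, these messages depend on neither the source distribution nor the graph. As consequences, we obtain the non-interactive SK capacity of compound sources in the usual broadcast model, and a corrected form of the omnivocality conjecture of Mukherjee, Kashyap and Sankarasubramaniam. We also show that if one terminal is excused from obtaining the key, the network problem contains the two-terminal problem with eavesdropper side information.

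## I. Introduction

In the source model of Csiszár and Narayan [9], $m$ terminals observe correlated i.i.d. sequences and use public discussion to agree on a key that is hidden from an eavesdropper. When every message reaches every terminal, the largest possible key rate is the multipartite information $\mathbf I(X_{[m]})$ [9], [6].

Mukherjee, Kashyap and Sankarasubramaniam [18], [19] asked when this rate requires every terminal to talk, a property they called omnivocality. For $m\ge3$, they showed that it does whenever the singleton partition is the unique minimizer in the definition of $\mathbf I(X_{[m]})$. They proved the converse for $m=3$ and conjectured it in general. The conjecture was later disproved [3], [22].

A silent terminal is one that nobody hears. Behind the question of who must talk lies a finer one: *what key rate is possible for an arbitrary pattern of who hears whom?* The answer is known when some terminals are silent and the rest are heard by all [13], [4], and when all are silent [12], [5]. We answer it for every directed network, assuming that all terminals want the key, that link rates are unlimited, and that the eavesdropper has no side information. Let $U_j$ be the set of terminals that can reach terminal $j$, including $j$ itself. Then the capacity is
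$$
\min\Big\{H(G),\ \min_j \mathbf I(X_{U_j})\Big\},
$$
where $G$ is the Gács–Körner common part of $X_{U_1},\dots,X_{U_m}$.

The difficulty lies in achievability. Different branches of the network must each release enough information for their own listeners, and the eavesdropper pools all of it. Suppose two terminals both hold a secret $a$ and a pad $b$, each of $n$ bits, and each terminal serves a listener who knows only $b$. Two independent random $n$-bit hashes of $(a,b)$ reveal essentially all of $a$. Two copies of $a\oplus b$ reveal nothing about it. The messages must therefore be aligned. For linear sources one can use matching linear maps, in the spirit of Körner and Marton [14], but a general source has no such algebraic structure.

Every i.i.d. source is, however, invariant under permutations of time. We cut the observations into blocks of logarithmic length and let each terminal publish its blocks in sorted order. All these lists together say nothing about the order of the blocks, and this order supplies the key. A terminal knows the order of its own blocks, so it can recover the order in the lists it hears by matching blocks across them. The threshold for this matching turns out to be the multipartite information.

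Several ingredients have precedents. Elias [11] extracted randomness from the order of a sample. Matching two lists of correlated blocks is the database alignment problem [10], [20], and our decoder is a multipartite form of maximum mutual information decoding [8]. Tyagi and Watanabe [21] gave an SK protocol that needs no knowledge of the source distribution, but theirs is interactive and uses a broadcast channel. Communication over networks has also been studied for the exchange of independent packets [7], and for key dissemination over rate-limited links without correlated sources [15].

Section II sets up the model. Section III gives the capacity formula and derives it from a universal coding theorem, which is proved in Section IV. Section V shows that, for $m\ge3$, the singleton partition is the unique minimizer iff achieving $\mathbf I(X_{[m]})$ requires each terminal to be heard by at least $m-2$ others. Section VI concerns terminals that do not need the key.

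## II. Preliminaries

Logarithms are to base 2. Let $m\ge2$ and $[m]=\{1,\dots,m\}$. The random variables (rvs) $X_1,\dots,X_m$ have joint pmf $p$ on a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_m$. We write $X_A=(X_i:i\in A)$, and $X_{[m]}^n$ for $n$ i.i.d. copies of $X_{[m]}$. Terminal $i$ holds $\tilde X_i=(X_i^n,W_i)$, where $W_i$ is finite-valued private randomness. The $W_i$ are independent of one another and of the source. Our capacity-achieving protocol will not use them.

A *network* $\mathcal N$ is a directed graph on $[m]$. A *valid communication* is a finite sequence $\mathbf F=(F_1,\dots,F_r)$ of finite-valued transmissions, each sent along a prescribed arc. A transmission on the arc $i\to j$ is a function of $\tilde X_i$ and of the transmissions that $i$ has already received. It is received by $j$ and by the eavesdropper. Arcs may be used any number of times.

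**Definition 1.** A function $K$ of $\tilde X_{[m]}$, with values in a finite set $\mathcal K$, is an *$\epsilon$-SK* if there is a valid communication $\mathbf F$ such that

(i) $\log|\mathcal K|-H(K|\mathbf F)\le\epsilon$; and

(ii) each terminal $j$ can compute, from $\tilde X_j$ and the transmissions it has received, an estimate that equals $K$ with probability at least $1-\epsilon$.

A rate $R$ is *achievable* if, for every $\epsilon>0$ and all large $n$, there is an $\epsilon$-SK with $\frac1n\log|\mathcal K|\ge R-\epsilon$. The *SK capacity* $C(\mathcal N)$ is the supremum of the achievable rates. The complete network gives the broadcast model of [9]. Deleting all arcs that leave a terminal makes that terminal silent.

We say that $j$ *hears* $i$ if $i=j$ or there is a directed path from $i$ to $j$. Let $U_j$ be the set of terminals that $j$ hears. No arc enters $U_j$ from outside. A *root* is a terminal heard by all, and $\mathcal N$ is *rooted* if it has a root.

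For a partition $\mathcal P$ of a set $U\subseteq[m]$ into at least two cells, put
$$
\Delta(\mathcal P)=\frac1{|\mathcal P|-1}\Big[\sum_{A\in\mathcal P}H(X_A)-H(X_U)\Big].
$$
The *multipartite information* $\mathbf I(X_U)$ is the minimum of $\Delta(\mathcal P)$ over all such partitions. For a single terminal we set $\mathbf I(X_{\{u\}})=H(X_u)$. This convention and the partition $\{\{u\},U\setminus\{u\}\}$ give
$$
\mathbf I(X_U)\le H(X_u)\qquad\text{for all }u\in U. \tag{1}
$$
We write $\mathbf I(Q)$ for the same quantity evaluated under a pmf $Q$ on $\prod_{i\in U}\mathcal X_i$.

To define the common part, join two points of the support of $p$ whenever they agree on $U_j$ for some $j$. Let $G$ be the connected component that contains $X_{[m]}$. Then $G$ is a function of each $X_{U_j}$, and any rv with this property is a function of $G$.

We use three standard facts about types [8]. Strings of length $L$ over an alphabet of size $a$ have at most $(L+1)^a$ types. Under i.i.d. sampling from $q$, the type $Q$ occurs with probability at most $2^{-LD(Q\|q)}$. Each individual string of type $Q$ occurs with probability at most $2^{-LH(Q)}$.

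## III. SK Capacity on a Network

Our main result is the following.

**Theorem 1.** *For every finite source and every network $\mathcal N$,*
$$
C(\mathcal N)=\min\Big\{H(G),\ \min_{j\in[m]}\mathbf I(X_{U_j})\Big\}. \tag{2}
$$
*If $\mathcal N$ is rooted, this reduces to $C(\mathcal N)=\min_j\mathbf I(X_{U_j})$.*

For the complete network this is the formula of [9], [6]. Before turning to the proof, we evaluate it for networks in which no terminal can ever reply to another.

**Corollary 1.** *If $\mathcal N$ is acyclic with root $1$, then*
$$
C(\mathcal N)=\min_{j\ne1}I\big(X_j;X_{U_j\setminus\{j\}}\big).
$$

*Proof.* Call the right-hand side $c$. Two-cell partitions give $C(\mathcal N)\le c$.

Conversely, fix $j\neq1$ and a partition $\mathcal P$ of $U_j$, and order $U_j$ topologically. Let $B_i$ be the set of terminals preceding $i$, and let $A_i$ be the cell containing $i$. By the chain rule,
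$$
(|\mathcal P|-1)\Delta(\mathcal P)=\sum_{i\in U_j}\big[H(X_i|X_{B_i\cap A_i})-H(X_i|X_{B_i})\big].
$$
Every term is non-negative. If $i\ne1$ is first in its cell, its term is $I(X_i;X_{B_i})\ge c$, because $B_i\supseteq U_i\setminus\{i\}$. There are $|\mathcal P|-1$ such terminals, so $\mathbf I(X_{U_j})\ge c$. By (1), also $\mathbf I(X_{U_1})=H(X_1)\ge c$. ∎

Achievability in Theorem 1 rests on the next theorem. All the maps in it are chosen before the source distribution.

**Theorem 2.** *Fix the alphabets, rates $0<R<R'$, and $\epsilon>0$. For all large $n$, with $N=\lceil2^{nR}\rceil$, there exist deterministic encoders $f_i$ on $\mathcal X_i^n$, decoders $\varphi_{j,U}$ for $j\in U\subseteq[m]$, and maps $\kappa_g:g(\mathcal X)^n\to[N]$ for all functions $g$ on $\mathcal X$, such that the messages $M_i=f_i(X_i^n)$ satisfy the following under every pmf $p$ on $\mathcal X$.*

*(a) If $j\in U$ and $\mathbf I(X_U)\ge R'$, then $\Pr[\varphi_{j,U}(X_j^n,M_U)=X_U^n]\ge1-\epsilon$.*

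*(b) If $\Gamma=g(X_{[m]})$ has $H(\Gamma)\ge R'$, then $K=\kappa_g(\Gamma^n)$ satisfies $\log N-H(K|M_{[m]})\le\epsilon$.*

Recovery in (a) uses only the messages from $U$, whereas secrecy in (b) holds against the messages of all the terminals.

For the converse we need two lemmas. In both, $K$ is an $\epsilon$-SK and $\theta=1+\epsilon\log|\mathcal K|$ is the Fano term. The first is the partition bound of [9], applied inside $U_j$.

**Lemma 3.** *If $|U_j|\ge2$, then $H(K|\mathbf F)\le n\,\mathbf I(X_{U_j})+2\theta$.*

*Proof.* Put $U=U_j$, and let $\mathbf F'=(F_1',F_2',\dots)$ consist of the transmissions received by terminals of $U$. No arc enters $U$, so each $F'_s$ is a function of $F'_{<s}$ and of $\tilde X_i$ for some $i\in U$. Fix a partition $\mathcal P$ of $U$ with $|\mathcal P|\ge2$, and define
$$
\Phi_s=\sum_{A\in\mathcal P}H(\tilde X_A|F'_{\le s})-H(\tilde X_U|F'_{\le s}).
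$$
Then $\Phi_0=n(|\mathcal P|-1)\Delta(\mathcal P)$. Moreover,
$$
\Phi_{s-1}-\Phi_s=\sum_{A\in\mathcal P}I(\tilde X_A;F'_s|F'_{<s})-H(F'_s|F'_{<s})\ge0,
$$
since the sender's cell alone contributes $H(F'_s|F'_{<s})$.

Fano's inequality gives $H(K|\tilde X_A,\mathbf F')\le\theta$ for every cell $A$. Hence
$$
H(\tilde X_A|\mathbf F')\ge H(K|\mathbf F')+H(\tilde X_A|K,\mathbf F')-\theta .
$$
Also, $H(\tilde X_U|\mathbf F')\le H(K|\mathbf F')+\sum_AH(\tilde X_A|K,\mathbf F')$. The final value of $\Phi_s$ is therefore at least $(|\mathcal P|-1)H(K|\mathbf F')-|\mathcal P|\theta$. It follows that
$$
H(K|\mathbf F)\le H(K|\mathbf F')\le n\Delta(\mathcal P)+2\theta .
$$
Minimizing over $\mathcal P$ proves the lemma. ∎

The second lemma is a form of the Gács–Körner converse [12], [2]. It is proved in Appendix A.

**Lemma 4.** *Suppose $\mathcal N$ is not rooted. For every $\gamma>0$ there is a constant $c$, depending only on $p$, $\mathcal N$ and $\gamma$, such that $H(K)\le n(H(G)+\gamma)+c\,\theta$.*

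*Proof of Theorem 1.* We begin with the converse. By Lemma 3, whenever $|U_j|\ge2$,
$$
(1-2\epsilon)\log|\mathcal K|\le n\,\mathbf I(X_{U_j})+2+\epsilon ,
$$
and hence $C(\mathcal N)\le\mathbf I(X_{U_j})$.

Suppose $\mathcal N$ has a root $u$. Then $X_u$ is a function of $G$, and only $U_u$ can be a singleton. For any $j\ne u$, (1) gives $\mathbf I(X_{U_j})\le H(X_u)\le H(G)$. So the minimum in (2) is attained by a term $\mathbf I(X_{U_j})$ with $|U_j|\ge2$. This proves the converse for rooted networks, and shows that $H(G)$ may be dropped for them.

Suppose $\mathcal N$ is not rooted. In Lemma 4, use $H(K)\ge\log|\mathcal K|-\epsilon$ and let $n\to\infty$, $\epsilon\to0$ and $\gamma\to0$ in turn. This gives $C(\mathcal N)\le H(G)$. It also covers any singleton $U_j$, since then $H(G)\le H(X_j)=\mathbf I(X_{U_j})$.

For achievability, let $R'$ be the right-hand side of (2). We may assume $R'>0$, and we apply Theorem 2 with any $R\in(0,R')$. Each terminal sends $M_i$ on its outgoing arcs and forwards all messages it receives. After $m-1$ rounds, terminal $j$ holds $M_{U_j}$. By (a), it recovers $X_{U_j}^n$, and hence $G^n$, with probability at least $1-\epsilon$. Write $G=g(X_{[m]})$, with $g$ defined arbitrarily off the support of $p$. The communication is a function of $M_{[m]}$, so $\kappa_g(G^n)$ is an $\epsilon$-SK by (b). ∎

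In a rooted network, the terminals need not know $p$ at all.

**Corollary 2.** *Let $\mathcal N$ be rooted, and let $\Theta$ be any non-empty family of pmfs on $\mathcal X$. The supremum of the rates achievable by protocols that satisfy Definition 1 simultaneously for all $p\in\Theta$ is*
$$
\inf_{p\in\Theta}\ \min_j\mathbf I_p(X_{U_j}).
$$
*In the broadcast model this equals $\inf_{p\in\Theta}\mathbf I_p(X_{[m]})$, and one simultaneous deterministic transmission from each terminal suffices.*

*Proof.* The converse follows from Theorem 1. For achievability, let $R'$ be the stated infimum and let $u$ be a root. By (1), $H(X_u)\ge R'$ under every $p\in\Theta$. Run the protocol above with $g(x)=x_u$. ∎

Communication for omniscience at fixed rates does not yield Corollary 2. Let $a,b,c$ be independent fair bits. Suppose two of three terminals observe $(a,b)$ and the other observes $(a,c)$, with the identity of the latter unknown. Each of the three possible sources has capacity 1. A rate vector that allows omniscience for all three must give each terminal rate at least 1. The usual guarantee, joint entropy minus total communication rate, then leaves nothing.

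## IV. Communication by Sorting

This section proves Theorem 2. Set
$$
\delta=\tfrac14(R'-R),\qquad \rho=R+2\delta,\qquad \tau=R+3\delta .
$$
Fix $\eta\in(0,1)$ with $\eta(\rho+2\log|\mathcal X|)\le\delta/2$. Let $L=\lceil(\log n)/\rho\rceil$ and $k=\lfloor n/L\rfloor$. Then
$$
k\le2^{\rho L},\qquad k=\Theta(n/\log n),\qquad k\log k=\rho n+o(n). \tag{3}
$$

Entropy and multipartite information are uniformly continuous functions of the pmf. By Chebyshev's inequality, there is thus a sequence $\alpha_L\to0$, independent of $p$, $U$ and $g$, with the following property. If $\mathbf I(X_U)$ or $H(g(X_{[m]}))$ is at least $R'$, then the same quantity, evaluated at the type of $L$ samples, is at least $\tau$ with probability at least $1-\alpha_L$. All estimates below are uniform in $p$.

**The messages.** Terminal $i$ cuts its first $kL$ symbols into blocks $Y_{i,1},\dots,Y_{i,k}\in\mathcal X_i^L$. We call $Y_t=(Y_{1,t},\dots,Y_{m,t})$ the $t$th *row*. The rows are i.i.d. The message is $M_i=(\Lambda_i,E_i)$, where:

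- The *list* $\Lambda_i$ consists of $Y_{i,1},\dots,Y_{i,k}$ sorted lexicographically, with repetitions kept.
- The *check* $E_i$ consists of the $n-kL$ leftover symbols and the colour of $(Y_{i,1},\dots,Y_{i,k})$ in a fixed colouring. The colouring gives different colours to any two distinct sequences that differ in at most $2\eta k$ blocks.

At most $2^k|\mathcal X_i|^{2\eta n}$ sequences lie within $2\eta k$ blocks of a given one, so greedy colouring needs no more colours than that. The number $N_E$ of possible values of $E=(E_1,\dots,E_m)$ therefore satisfies
$$
\log N_E\le2\eta n\log|\mathcal X|+o(n). \tag{4}
$$

We first show that the lists can be matched. Fix $j\in U$ with $|U|\ge2$, and fix $t\in[k]$. Call a tuple of blocks $(y_i:i\in U)$ a *candidate for row $t$* if $y_j=Y_{j,t}$, each $y_i$ occurs in $\Lambda_i$, and the joint type $Q$ of the tuple satisfies $\mathbf I(Q)\ge\tau$. Terminal $j$ can find all candidates from $X_j^n$ and $M_U$.

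**Lemma 5.** *If $\mathbf I(X_U)\ge R'$, then $(Y_{i,t}:i\in U)$ is the unique candidate for row $t$, except with probability at most*
$$
\beta_L=\alpha_L+m^m(L+1)^{|\mathcal X|}\,2^{-\delta L}.
$$

*Proof.* The true tuple fails to be a candidate with probability at most $\alpha_L$.

Any other candidate has the form $(Y_{i,\sigma(i)}:i\in U)$ for a non-constant map $\sigma:U\to[k]$ with $\sigma(j)=t$. The level sets of $\sigma$ form a partition $\mathcal P$ of $U$ with $|\mathcal P|\ge2$. At most $k^{|\mathcal P|-1}$ maps give the same $\mathcal P$.

Distinct rows are independent. For fixed $\sigma$, the tuple therefore consists of $L$ i.i.d. letters with pmf $\prod_{A\in\mathcal P}p_A$, where $p_A$ is the marginal of $p$ on $A$. If $\mathbf I(Q)\ge\tau$, then
$$
D\Big(Q\,\Big\|\prod_{A\in\mathcal P}p_A\Big)
=D\Big(Q\,\Big\|\prod_{A\in\mathcal P}Q_A\Big)+\sum_{A\in\mathcal P}D(Q_A\|p_A)
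\ge(|\mathcal P|-1)\tau .
$$
By (3), the probability that some $\sigma$ with partition $\mathcal P$ produces a candidate is at most
$$
(L+1)^{|\mathcal X|}\big(k\,2^{-\tau L}\big)^{|\mathcal P|-1}\le(L+1)^{|\mathcal X|}\,2^{-\delta L}.
$$
There are at most $m^m$ partitions. ∎

We next show that the messages leave enough uncertainty. Let $\Lambda$ be the multiset of the complete rows $Y_1,\dots,Y_k$, and put $V=(\Lambda,E)$. Every message is a function of $V$, so it suffices to prove secrecy against $V$.

Two source sequences with the same value of $V$ differ by a permutation of the rows, and so have the same probability. Given $V=v$, the source sequence is thus uniform on the preimage of $v$, *whatever $p$ is*. Fix $g$, and let $\mu_v$ be the law of $\Gamma^n$ under this uniform distribution. Call $v$ *good* if
$$
\max_z\mu_v(z)\le2^{-n(R+\delta)} .
$$
This notion does not depend on $p$.

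**Lemma 6.** *For all large $n$, if $H(\Gamma)\ge R'$, then*
$$
\Pr[V\text{ is not good}]\le e^{-\eta^2k/2}+2^{-n\delta/4}.
$$

*Proof.* Let $\Gamma_t$ be the block obtained by applying $g$ letterwise to the row $Y_t$. Let $d$ be the number of distinct blocks among $\Gamma_1,\dots,\Gamma_k$. Note that $d$ is a function of $\Lambda$.

A string whose type has entropy at least $\tau$ has probability at most $2^{-\tau L}$. Hence $\Gamma_t$ coincides with another block with probability at most $\alpha_L+k2^{-\tau L}$, which tends to 0. So $\mathbb E[d]\ge(1-\eta/2)k$ for large $n$. Changing one block changes $d$ by at most 1, and McDiarmid's inequality gives
$$
\Pr[d<(1-\eta)k]\le e^{-\eta^2k/2}.
$$

Given $\Lambda$, the sequence $(\Gamma_1,\dots,\Gamma_k)$ is uniform over the arrangements of a fixed multiset. There are at least $d!$ arrangements, so $\Pr[\Gamma^n=z\mid\Lambda]\le1/d!$ for every $z$.

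Except with probability at most $2^{-n\delta/4}$, the value taken by $E$ has conditional probability at least $2^{-n\delta/4}/N_E$ given $\Lambda$. When this holds and $d\ge(1-\eta)k$, we obtain from (3), (4) and $d!\ge(d/e)^d$ that
$$
\begin{aligned}
-\log\max_z\mu_V(z)&\ge\log d!-\log N_E-n\delta/4\\
&\ge n\big[(1-\eta)\rho-2\eta\log|\mathcal X|-\delta/4\big]-o(n)\\
&\ge n(R+5\delta/4)-o(n).
\end{aligned}
$$
For large $n$, this makes $V$ good. ∎

*Proof of Theorem 2.* (a) The case $|U|=1$ is trivial. Otherwise, terminal $j$ estimates each row by its unique candidate, making an arbitrary choice if there is no unique candidate. By Lemma 5 and Markov's inequality, more than $\eta k$ rows are wrong with probability at most $\beta_L/\eta$, which tends to 0.

Suppose at most $\eta k$ rows are wrong. For each $i\in U$, the true block sequence is then the only sequence of the announced colour within $\eta k$ blocks of the estimate. Together with the leftover symbols, it gives $X_i^n$.

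(b) We use the random colouring argument of [1], [9]. Choose the values $\kappa_g(z)$ independently and uniformly from $[N]$. For good $v$ and $a\in[N]$, the mass $\mu_v(\kappa_g^{-1}(a))$ has mean $1/N$. It is a sum of independent rvs with values in $[0,2^{-n(R+\delta)}]$. Since $N\le2\cdot2^{nR}$, the multiplicative Chernoff bound gives
$$
\Pr\Big[\mu_v(\kappa_g^{-1}(a))>\frac{1+1/n}{N}\Big]\le\exp\Big(-\frac{2^{n\delta}}{6n^2}\Big).
$$
There are at most $|\mathcal X|^nN$ pairs $(v,a)$. For large $n$, some $\kappa_g$ therefore avoids all these events. Its choice does not involve $p$.

For this map, $H(K|V=v)\ge\log N-\log(1+1/n)$ for every good $v$ of positive probability. Consequently,
$$
\begin{aligned}
\log N-H(K|M_{[m]})&\le\log N-H(K|V)\\
&\le\log(1+1/n)+\Pr[V\text{ is not good}]\,\log N .
\end{aligned}
$$
This tends to 0 by Lemma 6 and (3). ∎

The result is asymptotic. Since the blocks have length only $O(\log n)$, our estimates require very large $n$ when $R$ is close to $R'$. We have also made no attempt to minimize the amount of communication.

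## V. Singleton Partitions

We now return to the question of [18]. Let $\mathcal S$ be the partition of $[m]$ into singletons. Call a network *lossless* for a source if $C(\mathcal N)=\mathbf I(X_{[m]})$, that is, if it does as well as the broadcast channel.

Any network in which at least $m-1$ terminals hear everybody is lossless. Indeed, the remaining terminal $u$ is a root, and $U_u$ is either $\{u\}$ or $[m]$, so Theorem 1 and (1) apply. The unique minimizer condition of [18] says precisely that there are no other lossless networks.

**Theorem 7.** *For $m\ge3$, the following are equivalent.*

*(i) $\mathcal S$ is the unique minimizer for $\mathbf I(X_{[m]})$.*

*(ii) In every lossless network, at least $m-1$ terminals hear everybody.*

*(iii) In every lossless network, each terminal is heard by at least $m-2$ other terminals.*

For $m=3$, condition (iii) says that omnivocality is necessary, and we recover the three-terminal theorem of [18]. The disproved conjecture is the equivalence of (i) and (iii) with "$m-2$" replaced by "one". The properties of $\Delta$ used in the proof are familiar from [18], [3].

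*Proof.* Let $B$ be a cell of a partition $\mathcal P$ of $[m]$ with $|\mathcal P|\ge2$. Let $\mathcal Q$ be a partition of $B$ with $|\mathcal Q|\ge2$, and obtain $\mathcal P'$ from $\mathcal P$ by splitting $B$ according to $\mathcal Q$. Then
$$
(|\mathcal P'|-1)\Delta(\mathcal P')=(|\mathcal P|-1)\Delta(\mathcal P)+(|\mathcal Q|-1)\Delta(\mathcal Q). \tag{5}
$$
Thus $\Delta(\mathcal P')$ is an average of $\Delta(\mathcal P)$ and $\Delta(\mathcal Q)$ with positive weights.

(i) ⇒ (ii). Let $2\le|B|<m$. Apply (5) with $\mathcal P$ consisting of $B$ and singletons, and with $\mathcal P'=\mathcal S$. Since $\Delta(\mathcal P)>\Delta(\mathcal S)$,
$$
\mathbf I(X_B)\le\Delta(\mathcal Q)<\Delta(\mathcal S)=\mathbf I(X_{[m]}). \tag{6}
$$
By Theorem 1, each $U_j$ in a lossless network is therefore $\{j\}$ or $[m]$. Suppose $U_a=\{a\}$ and $U_b=\{b\}$ with $a\ne b$. Then $H(G)\le I(X_a;X_b)<\mathbf I(X_{[m]})$ by (6), contradicting losslessness.

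(ii) ⇒ (iii) is immediate.

(iii) ⇒ (i). Suppose some $\mathcal P\ne\mathcal S$ is a minimizer, and let $B$ be one of its cells with $|B|\ge2$. By (5), $\Delta(\mathcal Q)\ge\Delta(\mathcal P)$ for every $\mathcal Q$. Hence $\mathbf I(X_B)\ge\mathbf I(X_{[m]})$.

Delete from the complete network all arcs that enter $B$ from outside. The resulting network is rooted, and each $U_j$ is $B$ or $[m]$, so it is lossless by Theorem 1. A terminal outside $B$ is heard by only $m-|B|-1\le m-3$ others, so (iii) fails. ∎

## VI. Helpers

A *helper* is a terminal exempt from condition (ii) of Definition 1. In the broadcast model, the capacity with helpers is given by a linear program [9]. On a network, one helper is enough to bring in a much harder problem.

Let $C_{\rm w}$ be the SK capacity, under two-way public discussion, of two terminals that observe $A^n$ and $B^n$ when the eavesdropper observes $Z^n$. Here $(A,B,Z)$ is any finite source. This quantity was introduced in [16], [1], and no general single-letter formula for it is known.

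We use two known facts. First, weak and strong secrecy give the same value of $C_{\rm w}$ [17]. Second, the lower bound of [16], [1], applied to independent repetitions of any $n$-sample protocol with transcript $\mathbf F$ and outputs $K_A,K_B$, gives
$$
nC_{\rm w}\ge H(K_A|\mathbf F,Z^n)-H(K_A|K_B). \tag{7}
$$

Take $q\ge2$ at least as large as the alphabets of $A$ and $Z$, and regard $Z$ as an element of $\mathbb Z_q$. Let $T$ and $P$ be uniform on $\mathbb Z_q$, and let $J$ be a finite rv of entropy $h\in[0,\log q]$. These three rvs are independent of one another and of $(A,B,Z)$. Define
$$
X_1=(T+Z,\,P),\quad X_2=(A,P,J),\quad X_3=(B,J),\quad X_4=Z,\quad X_5=T .
$$
The arcs are $1\to2$, $2\to3$, $3\to2$ and $4\to5$. Terminal 4 is the only helper.

**Proposition 8.** *In this model, the rate $\log q$ is achievable iff $h\ge\log q-C_{\rm w}$. Thus the capacities of this one network with one helper determine $C_{\rm w}$ for every finite source $(A,B,Z)$.*

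*Proof.* Suppose $h+C_{\rm w}\ge\log q$. The sequence $(T+Z)^n$ is uniform and independent of $(A,B,Z,P,J)^n$. Take as the key all but an arbitrarily small fraction of its symbols. Terminal 4 sends $Z^n$, which gives terminal 5 the key. Terminal 1 sends the key to terminal 2 under the one-time pad $P^n$. Terminals 2 and 3 generate a pad of rate arbitrarily close to $h+C_{\rm w}$, secret from $Z^n$ and their own discussion, and use it to pass the key on.

Conversely, take $\epsilon_n$-SKs of rate at least $\log q-\epsilon_n$, with $\epsilon_n\to0$. Let $\mathbf F_4$ denote the transmissions of terminal 4, which are a function of $(Z^n,W_4)$. The key can be estimated from $\tilde X_1$, and also from $(\tilde X_5,\mathbf F_4)$. Hence
$$
\begin{aligned}
\log|\mathcal K|-\epsilon_n\le H(K|\mathbf F_4)&\le I(\tilde X_1;\tilde X_5|\mathbf F_4)+2\theta\\
&=n\log q-H(Z^n|\mathbf F_4)+2\theta .
\end{aligned}
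$$
It follows that $\log|\mathcal K|=O(n)$, $\theta=o(n)$ and $H(Z^n|\mathbf F_4)=o(n)$. Therefore
$$
H(K|\mathbf F,Z^n,J^n)\ge n(\log q-h)-o(n).
$$

Now regard terminals 1 and 2 as one party holding $A^n$, and terminal 3 as another holding $B^n$. The pair $(X_1,J)$ is independent of $(A,B,Z)$, so the first party can generate $(X_1^n,J^n)$ itself and publish $J^n$. The two parties can then simulate terminals 1, 2 and 3, with a transcript that is a function of $(\mathbf F,J^n)$. Applying (7) and Fano's inequality to their estimates of $K$ gives $C_{\rm w}\ge\log q-h$. ∎

## Appendix A

We prove Lemma 4. Write $X=X_{[m]}$. For a function $Y$ of $X$ and a pmf $q$ on the support of $p$, put
$$
d_Y(q)=D(q\|p)-D(q_Y\|p_Y).
$$
This is continuous and non-negative, and it vanishes iff $q/p$ is a function of $Y$.

If $d_{X_{U_j}}(q)=0$ for all $j$, then $q/p$ is constant on each of the components that define $G$, so $d_G(q)=0$. Hence $\sum_jd_{X_{U_j}}$ is bounded away from 0 on the compact set $\{q:d_G(q)\ge\gamma\}$. Since $d_G$ is bounded, there is a constant $c_0$ with
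$$
d_G\le\gamma+c_0\sum_jd_{X_{U_j}} .
$$

For any finite rv $\Omega$, averaging $d_Y$ over the conditional laws of $X$ given $\Omega$ yields $I(\Omega;X|Y)$. Therefore
$$
I(\Omega;X)\le H(G)+I(\Omega;X|G)\le H(G)+\gamma+c_0\sum_jI(\Omega;X|X_{U_j}). \tag{8}
$$

Apply (8) to the $t$th sample $X(t)$, with $\Omega_t=(K,X(1),\dots,X(t-1))$. Independence of the samples gives $\sum_tI(\Omega_t;X(t))=I(K;X^n)$. For $U=U_j$, it also gives
$$
\sum_tI\big(\Omega_t;X(t)\,\big|\,X_U(t)\big)\le I(K;X^n|X_U^n)\le H(K|\tilde X_U)\le\theta .
$$
The middle inequality holds because $W_U$ is independent of $X^n$. The last holds because the estimate of terminal $j$ is a function of $\tilde X_U$. Summing (8) over $t$, we obtain
$$
I(K;X^n)\le n(H(G)+\gamma)+c_0m\,\theta .
$$

Finally, a network that is not rooted has at least two strongly connected components with no incoming arcs. So some $U_a$ and $U_b$ are disjoint, and
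$$
H(K|X^n)\le H(K|X^n,W_{U_a})+H(K|X^n,W_{U_b})+I(W_{U_a};W_{U_b}|X^n)\le2\theta .
$$
The lemma follows with $c=c_0m+2$. ∎
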